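# Delay Distributions in Supply Chains: A Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how predictable a retailer can make its orders when the ordering weights must be nonnegative, so that they form a distribution of delays. The setting is the two-tier chain of Talwai et al. (2026): i.i.d. Gaussian demand of unit variance, stationary linear ordering rules, and a supplier who forecasts from the whole order history. We show that the least group delay at which such a policy brings the supplier's root mean squared forecast error down to $e^{-2\ell}$ is $\ell+\alpha\ell^{1/3}+o(\ell^{1/3})$ as $\ell\to\infty$, where $-\alpha=-2.338\ldots$ is the first zero of the Airy function. Policies built from Hermite functions match this bound, and all asymptotically optimal delay distributions converge, after rescaling, to one explicit law. The least inventory variance is $\ell+\beta\ell^{1/3}+o(\ell^{1/3})$ with $0<\beta<\alpha$. Hence, as the weight on the retailer's cost tends to zero, nonnegative policies become optimal among all stationary linear rules, while binomial smoothing stays about 20% above the optimum. Finally, if signed weights of total absolute value at most $B$ are allowed, with $1\le B\le\sqrt\ell$, the least inventory variance exceeds $\ell$ by an amount of order $(\ell/B^2)^{1/3}$.

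## 1. Introduction

A supplier who cannot see market demand has to plan from the orders it receives. The retailer can help by spreading the replacement of each sale over several periods, so that much of tomorrow's order is already implied by earlier ones. The familiar rules of this kind, such as moving averages and exponential smoothing (Balakrishnan et al. 2004), only postpone. Every unit sold is reordered sooner or later, and no sale causes a later order to be cut.

Our starting point is Talwai et al. (2026), who explain optimal smoothing in terms of *information delay*. They read the weights of a policy as the fractions of demand reordered at each lag, and they measure delay by the first moment of the weights, the group delay. They argue that forecast error falls exponentially in this quantity while inventory variance grows linearly. They close by asking for a description of the whole delay distribution. Their weights may be negative, however, and their exponential relation involves a factor that depends on the policy. We determine how far that relation can be sharpened.

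Our first contribution is its sharp form for nonnegative weights. For signed weights no uniform relation exists, because any group delay is compatible with nearly optimal cost. For nonnegative weights we find the exponential rate and the second-order term, with its constant. We also show that optimality to this order determines the limiting shape of the delay distribution.

Second, we construct policies that match the lower bound. The best previous nonnegative rule that we know of is the binomial smoothing of Caldentey et al. (2026). For very small forecast errors it needs about 44% more delay than necessary. Our policies remove this loss, and we identify the remaining cost of nonnegativity.

Third, we quantify what negative weights buy. The excess inventory variance decays as the $-2/3$ power of the worst-case amplification of demand that the supplier will tolerate.

## 2. The Supply Chain Model

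Demand is $D_t=d+\epsilon_t$, with $\{\epsilon_t\}$ i.i.d. standard Gaussian. The retailer orders $O_t=d+\sum_{k\ge0}\psi_k\epsilon_{t-k}$, with real weights, and receives each order one period later. Write $\psi(z)=\sum_k\psi_kz^k$ on the unit disk $\mathbb D$. The policy is *admissible*, written $\psi\in\Psi$, if $\sum_k\psi_k=1$ and
$$\mathcal D(\psi):=\Big\|\frac{1-\psi}{1-z}\Big\|^2_{\mathbb H^2}<\infty .$$

The supplier knows $\psi$ and sees all past orders. With $dm=d\lambda/2\pi$ on $(-\pi,\pi]$, the retailer's inventory variance and the supplier's root mean squared forecast error are
$$\sigma_I^2(\psi)=1+\mathcal D(\psi),\qquad \sigma_S(\psi)=\exp\int\log|\psi(e^{i\lambda})|\,dm. \tag{1}$$
The system cost is $\mathcal C(\psi)=\kappa\sigma_I(\psi)+\sigma_S(\psi)$, where $\kappa>0$, and $\mathcal C^*$ is its infimum over $\Psi$. A policy is *invertible* if $\psi$ is outer. Formula (1) holds whether or not this is so.

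We say that $\psi$ *reaches level* $\ell$ if $\sigma_S(\psi)\le e^{-2\ell}$. Its group delay is $\mathcal{GD}(\psi)=\sum_kk\psi_k$. Its *amplification* $\|\psi\|_1=\sum_k|\psi_k|$ is the worst-case ratio of $\sup_t|O_t-d|$ to $\sup_t|D_t-d|$ over bounded demand paths. For $1\le B\le\infty$ define the frontier
$$V_B(\ell)=\inf\{\sigma_I^2(\psi):\ \psi\in\Psi,\ \|\psi\|_1\le B,\ \psi\text{ reaches level }\ell\}.$$
The case $B=1$ is exactly the case of nonnegative weights.

## 3. Prior Results and Overview of the Approach

The unrestricted problem was solved by Caldentey et al. (2025). We quote the solution in the frontier form of Wen et al. (2026, Theorem A.1).

**Theorem 1 (known).** *For $\ell\ge\frac12\log2$, $\ V_\infty(\ell)=\ell+\frac54-\frac12\log2$.*

The infimum is approached by outer filters that converge to $\frac{1+z}2e^{-\gamma s(z)}$, where $\gamma=2\ell-\log 2$ and, here and below,
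$$s(z)=\frac{1-z}{1+z}.$$

Talwai et al. (2026) give invertible ARMA approximations to this limit. Their Theorem 2 compares $\sigma_S^2$ with $e^{-\mathcal{GD}}$ through an integral $c$ that depends on the policy. (For invertible policies the underlying identity is $\log\sigma_S=-\mathcal{GD}-c$, so $c$ belongs in the exponent. We do not use that theorem.) Caldentey et al. (2026) show that the binomial policy $((1+z)/2)^q$ minimizes $\sigma_S$ among policies of degree $q$, and that the best binomial policy is within a constant factor of $\mathcal C^*$. We know of no earlier determination of the frontier under a sign or amplification constraint.

Our lower bound rescales the delay, writes the limiting density as a square, and solves an eigenvalue problem. The last two steps follow a classical pattern, which goes back to Chebyshev's extremal problem for the mean of a nonnegative polynomial (Szegő 1975, §7.72). Holt and Vaaler (1996) and Carneiro and Littmann (2014) use such factorizations in de Branges spaces. The space that appears here is the Airy space studied by Antezana et al. (2015) and Shen and Serkh (2021), and Lemmas 3 and 4 adapt the Fejér–Riesz and Paley–Wiener arguments to it. The new steps are the reduction of the forecasting problem to this space and the construction that leads back to nonnegative policies.

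## 4. Delay Distributions

We first show why some restriction on the policy is needed.

**Proposition 1.**

*(i) Let $\psi\in\Psi$ be an invertible ARMA policy and let $\mu\in\mathbb R$. There are invertible ARMA policies with group delay $\mu$ whose $\sigma_I$ and $\sigma_S$ are arbitrarily close to those of $\psi$.*

*(ii) Let $\ell>0$. Among policies that reach level $\ell$, satisfy $|\psi|\le1$ on $\mathbb D$, and have a group delay, the infimum of $\mathcal{GD}$ is $\ell$.*

Applied to the ARMA policies of Talwai et al., part (i) yields nearly optimal policies with zero, or negative, group delay. Part (ii) restores the exponential relation for policies that amplify no frequency. Their weights can still be negative, which motivates the following definition.

**Definition 1 (Delay Distribution).** A *delay distribution* is a policy $\psi\in\Psi$ with $\psi_k\ge0$ for all $k$. We denote this class by $\Psi_+$. The *delay* of $\psi$ is a random variable $X$ with $\mathbb P(X=k)=\psi_k$.

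For a random variable $Y$ with independent copy $Y'$, put $J(Y)=\mathbb E\min(Y,Y')$. The coefficients of $(1-\psi)/(1-z)$ are $\mathbb P(X>k)$, so
$$\mathcal{GD}(\psi)=\mathbb EX,\qquad \sigma_I^2(\psi)=1+J(X). \tag{2}$$

**Example 1.** Exponential smoothing has a geometric delay and $\sigma_S=1/(1+\mathcal{GD})$, so it needs group delay $e^{2\ell}-1$ to reach level $\ell$. Binomial smoothing has $\sigma_S=2^{-q}$ and $\mathcal{GD}=q/2$, so it needs about $\ell/\log2\approx1.44\,\ell$. ◇

Let $\mathcal G(\ell)$ be the infimum of $\mathcal{GD}$ over delay distributions that reach level $\ell$. Let $-\alpha$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 2.** *As $\ell\to\infty$,*
$$\mathcal G(\ell)=\ell+\alpha\,\ell^{1/3}+o(\ell^{1/3}).$$
*Moreover, suppose that $\psi^j\in\Psi_+$ reaches level $\ell_j\to\infty$ and that $\mathcal{GD}(\psi^j)\le\ell_j+(\alpha+o(1))\ell_j^{1/3}$. Then the rescaled delays $(X_j-\ell_j)/\ell_j^{1/3}$ converge in distribution to the law with density*
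$$\nu_*(y)=\frac{\mathrm{Ai}(-y)^2}{(y-\alpha)^2},\qquad y\in\mathbb R. \tag{3}$$

An efficient retailer therefore reorders almost everything in a window of width of order $\ell^{1/3}$, much narrower than the binomial window of order $\ell^{1/2}$. The profile (3) has one main lobe followed by smaller ones, and its variance is infinite.

Since $\sigma_S$ is the Mahler measure of $\psi$, the theorem can also be stated without the model. The infimum of the Mahler measure over probability generating functions with mean at most $\mu$ is $\exp(-2\mu+(2\alpha+o(1))\mu^{1/3})$ as $\mu\to\infty$.

## 5. Hermite Policies

Let $\varphi_0,\varphi_1,\ldots$ be the orthonormal Hermite functions, so that $-\varphi_k''+u^2\varphi_k=(2k+1)\varphi_k$. The squared moduli of the Hermite coefficients of a unit vector $g$ form a probability distribution. If $g$ is supported in $[a,\infty)$, the generating function of this distribution contains the singular inner factor $e^{-a^2s(z)}$. A slight geometric discount makes that factor visible to the supplier and keeps the weights nonnegative.

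**Proposition 2.** *Let $a\ge0$. Let $g\in H^1(\mathbb R)$ vanish on $(-\infty,a]$, with $\|g\|_2=1$ and $ug\in L^2$. Then $p_k=|\langle g,\varphi_k\rangle|^2$ defines a delay distribution, and*
$$2\,\mathcal{GD}(p)+1=\int\big(|g'|^2+u^2|g|^2\big)\,du. \tag{4}$$
*For $\rho<1$ close enough to $1$, and then $N$ large enough, the moving-average policy with weights proportional to $\rho^kp_k$, $0\le k\le N$, has $\sigma_S<e^{-a^2}$. Its group delay and inventory variance are at most those of $p$.*

**Example 2.** Let $n\ge1$, let $a$ be the largest zero of $\varphi_n$, and let $g$ be the normalized restriction of $\varphi_n$ to $[a,\infty)$. Integration by parts gives $\mathcal{GD}(p)=n$ and
$$p_n=\int_a^\infty\varphi_n^2\,du,\qquad p_k=\frac{\varphi_n'(a)^2\,\varphi_k(a)^2}{4p_n\,(k-n)^2}\quad(k\ne n).$$
Since $a^2=2n-(2\alpha+o(1))n^{1/3}$ (Szegő 1975, §6.32), the discounted policies match both terms of Theorem 2. For $n=20$ we have $a=5.387\ldots$, so $\sigma_S<e^{-29}$. The binomial policy with group delay $20$ has $\sigma_S=2^{-40}\approx e^{-27.7}$. ◇

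To describe inventory, let $\mathcal Y$ be the class of real random variables $Y$ such that $e^{-xY}$ is integrable and
$$|\mathbb E\,e^{-xY}|\le\exp\big(\operatorname{Re}(x^3)/12\big)\qquad\text{whenever }\operatorname{Re}x>0. \tag{5}$$

**Theorem 3.** *Let $\beta=\inf_{Y\in\mathcal Y}J(Y)$. Then $0<\beta<\alpha$ and, as $\ell\to\infty$,*
$$V_1(\ell)=\ell+\beta\,\ell^{1/3}+o(\ell^{1/3}).$$
*Furthermore, $\beta\ge-\mathbb EW-\sqrt{\operatorname{Var}(W)/3}$, where $W$ has the GUE Tracy–Widom law.*

The tabulated values $\mathbb EW\approx-1.77109$ and $\operatorname{Var}W\approx0.81319$ (Bornemann 2010) give $\beta>1.25$. The theorem translates into costs as follows.

**Corollary 1.** *Let $\mathcal C_+^*=\inf_{\Psi_+}\mathcal C$ and $L=\frac12\log(1/\kappa)$. As $\kappa\to0$,*
$$\frac{\mathcal C^*_+}{\mathcal C^*}=1+\Big(\frac\beta2+o(1)\Big)L^{-2/3}.$$
*For the best binomial policy the corresponding ratio tends to $(\log2)^{-1/2}\approx1.20$.*

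The limiting 20% loss of binomial smoothing is thus not caused by its nonnegative weights. Nonnegativity does have a price, which no increase in ARMA degree can remove, but in relative terms it vanishes as $\kappa\to0$.

### 5.1. Bounded Amplification

We now allow some negative weight. The constraint $\|\psi\|_1\le B$ says that the negative weights total at most $(B-1)/2$ in absolute value.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $\ell\ge1$ and $1\le B\le\sqrt\ell$,*
$$c\,(\ell/B^2)^{1/3}\le V_B(\ell)-\ell\le C\,(\ell/B^2)^{1/3}.$$
*The lower bound holds for every finite $B\ge1$.*

The cube-root penalty therefore survives any fixed allowance for negative weights. To come within a bounded distance of the frontier in Theorem 1, a policy needs amplification at least of order $\sqrt\ell$, and this order suffices.

## 6. Discussion

The link between group delay and forecast error takes three forms. For arbitrary weights, level $\ell$ can be reached with no group delay at all. For policies that amplify no frequency, it requires delay $\ell$. For delay distributions it requires a further $(\alpha+o(1))\ell^{1/3}$, and the optimal distribution has the limiting shape (3).

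Theorems 2 and 3 and Corollary 1 are asymptotic. As Example 2 suggests, they concern very small forecast errors, and they do not say that binomial smoothing is a poor choice at moderate $\kappa$. We have not found a closed form for $\beta$, bounded the degree $N$ in Proposition 2, or shown that the Hermite policies are invertible. These questions, and the extension to correlated demand, remain open.

## Appendix A. Proofs

Throughout, $h=\ell^{1/3}$, fractional powers take their principal values, and $C$ denotes a constant that may change from line to line. We use the following consequence of Fatou's lemma and uniform integrability.

**(UI)** Suppose $Y_j\Rightarrow Y$ and $\sup_j\mathbb Ee^{-Y_j}<\infty$. Then $\mathbb EY\le\liminf\mathbb EY_j$ and $J(Y)\le\liminf J(Y_j)$. If also $\mathbb EY_j\to\mathbb EY<\infty$, then the $Y_j$ are uniformly integrable, and so $J(Y_j)\to J(Y)$.

**Lemma 1.** *If $\psi\in\Psi$ reaches level $\ell$ and $|\psi|\le1$, then $|\psi(z)|\le\exp(-2\ell\operatorname{Re}s(z))$ for all $z\in\mathbb D$ with $\operatorname{Re}z\ge0$.*

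*Proof.* The function $v(\lambda)=-\log|\psi(e^{i\lambda})|$ is even and nonnegative, and $\int v\,dm\ge2\ell$. With $P_z(\lambda)=(1-|z|^2)/|e^{i\lambda}-z|^2$, the Poisson–Jensen inequality gives $\log|\psi(z)|\le-\int P_zv\,dm$. Since $v$ is even, we may replace $P_z$ by its even part. By the inequality of arithmetic and harmonic means,
$$\frac{P_z(\lambda)+P_z(-\lambda)}2\ge\frac{1-|z|^2}{1+|z|^2-2\cos\lambda\operatorname{Re}z}\ge\frac{1-|z|^2}{|1+z|^2}=\operatorname{Re}s(z).\qquad\square$$

**Proof of Proposition 1.** (i) For $0<r<1$ put $\delta=(\mu-\mathcal{GD}(\psi))(1-r)$, and multiply $\psi$ by $1-\delta(1-z)/(1-rz)$. At $z=1$ this factor has value $1$ and derivative $\mu-\mathcal{GD}(\psi)$. Once $|\delta|<1/2$, it has no zeros in $\overline{\mathbb D}$, so it multiplies $\sigma_S$ by $1-\delta$. It changes $(1-\psi)/(1-z)$ by $\delta\psi/(1-rz)$, whose norm is at most $|\delta|\,\|\psi\|_\infty(1-r^2)^{-1/2}$. Let $r\uparrow1$.

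(ii) Lemma 1 gives $\psi(r)\le e^{-2\ell s(r)}$ for $0<r<1$. By Abel's theorem, $\mathcal{GD}(\psi)=\lim_{r\uparrow1}(1-\psi(r))/(1-r)\ge\ell$. Conversely, the outer policy $\exp(-2\ell(1-z)/(1+rz))$, of the kind used for Theorem 1, has modulus at most $1$ and $\sigma_S=e^{-2\ell}$. Its group delay $2\ell/(1+r)$ tends to $\ell$ as $r\uparrow1$. $\square$

**Lemma 2.** *Let $\psi^j\in\Psi_+$ reach level $\ell_j\to\infty$, and put $Y_j=(X_j-\ell_j)/\ell_j^{1/3}$. Then $\sup_j\mathbb Ee^{-bY_j}<\infty$ for each $b>0$. If $\sup_jJ(Y_j)<\infty$, the sequence is tight and all its limit points belong to $\mathcal Y$.*

*Proof.* Fix $x$ with $\operatorname{Re}x>0$. For large $j$, Lemma 1 applies at $z=e^{-x/h_j}$, where $s(z)=\tanh(x/2h_j)$. Hence
$$|\mathbb Ee^{-xY_j}|\le\exp\operatorname{Re}\Big(\frac{\ell_jx}{h_j}-2\ell_j\tanh\frac x{2h_j}\Big)\longrightarrow\exp\big(\operatorname{Re}(x^3)/12\big).$$
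This proves the first claim and controls the left tails. For $y>0$ we have $y\,\mathbb P(Y_j>y)^2\le J(Y_j)+2\mathbb EY_j^-$, which controls the right tails. The variables $e^{-xY_j}$ are bounded in $L^2$, so the displayed bound passes to any limit point. $\square$

Let $\mathcal E$ be the space of entire functions $F$ that are square integrable on $\mathbb R$ and satisfy, for some $C$,
$$|F(y)|\le C(1+|y|)^{1/2}\exp\big(-\tfrac23\operatorname{Re}(-y)^{3/2}\big),\qquad y\in\mathbb C. \tag{A1}$$
The real parts of $\zeta^{1/2}$ and $\zeta^{3/2}$ are continuous across the negative axis. For real $t$,
$$\frac{d}{dt}\,\tfrac23\operatorname{Re}(t-y)^{3/2}=\operatorname{Re}(t-y)^{1/2}=\sqrt{\tfrac12\big(|t-y|+t-\operatorname{Re}y\big)}, \tag{A2}$$
and this quantity is nonnegative and nondecreasing in $t$.

**Lemma 3.** *Every $Y\in\mathcal Y$ has a density $|F|^2$ with $F\in\mathcal E$.*

*Proof.* Let $\Lambda(x)=\mathbb Ee^{-xY}$ and $b>0$. By (5), $|\Lambda(b+i\omega)|\le e^{b^3/12-b\omega^2/4}$. Fourier inversion shows that $Y$ has the density
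$$\nu(y)=\frac1{2\pi}\int e^{(b+i\omega)y}\Lambda(b+i\omega)\,d\omega .$$
This function is entire and does not depend on $b$. Evaluating the Gaussian integral gives, for $y=\xi+i\eta$,
$$|\nu(y)|\le(\pi b)^{-1/2}\exp\big(b\xi+b^3/12+\eta^2/b\big).$$
Write $(-y)^{1/2}=r+iq$ with $r\ge0$, so that $\xi=q^2-r^2$ and $\eta=-2rq$. Choose $b=2r+(1+|y|)^{-1}$. Then
$$b\xi\le2r\xi+1,\qquad b^3/12\le\tfrac23r^3+\tfrac54,\qquad \eta^2/b\le2rq^2.$$
The main terms sum to $-\frac43(r^3-3rq^2)$. Therefore
$$|\nu(y)|\le C(1+|y|)^{1/2}\exp\big(-\tfrac43\operatorname{Re}(-y)^{3/2}\big). \tag{A3}$$

It follows that $\Phi(y)=\nu(y)\exp(\frac43(-y)^{3/2})/(y+i)$ is bounded and analytic in the upper half-plane. Let $\Pi$ be the Blaschke product of its zeros there. These zeros have no finite accumulation point, so $\Pi$ is meromorphic on $\mathbb C$. Its poles are at the conjugate points, $|\Pi|=1$ on $\mathbb R$, and $|\Pi|\ge1$ below $\mathbb R$.

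The entire function $\nu/\Pi$ has no zeros above $\mathbb R$. Its zeros below $\mathbb R$ have even order because $\nu(\bar y)=\overline{\nu(y)}$. Its real zeros have even order because $\nu\ge0$. Hence $\nu/\Pi=F^2$ with $F$ entire, and $|F|^2=\nu$ on $\mathbb R$. Above $\mathbb R$ we have $|\Phi/\Pi|\le\sup|\Phi|$, and below $\mathbb R$ we have $|F|^2\le|\nu|$. Together with (A3), these bounds give (A1). $\square$

The Airy transform $\mathcal Af(y)=\int\mathrm{Ai}(t-y)f(t)\,dt$ is a unimodular Fourier multiplier, so it extends to a unitary operator on $L^2(\mathbb R)$. Put $T=-d^2/dt^2+t$. If $A$ solves Airy's equation, then $TA(t-y)=yA(t-y)$.

**Lemma 4.** *If $F\in\mathcal E$, then $f=\mathcal A^{-1}F$ vanishes a.e. on $(-\infty,0)$.*

*Proof.* Let $\chi\in C_c^\infty(-\infty,0)$ be real, so that $\int f\chi=\int F\cdot\mathcal A\chi$. With $w=e^{2\pi i/3}$, the connection formula gives $\mathrm{Ai}=A_++A_-$, where $A_\pm(\zeta)=-w^{\pm1}\mathrm{Ai}(w^{\pm1}\zeta)$. Hence $\mathcal A\chi=U_++U_-$, with entire functions $U_\pm(y)=\int A_\pm(t-y)\chi(t)\,dt$.

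We use the standard bound $|\mathrm{Ai}(\zeta)|\le C\exp(-\frac23\operatorname{Re}\zeta^{3/2})$ for $|\arg\zeta|\le2\pi/3$. If $\operatorname{Im}y>0$, then $w(t-y)$ lies in this sector and $(w(t-y))^{3/2}=-(t-y)^{3/2}$. So, for $t\le0$, (A2) gives
$$|A_+(t-y)|\le C\exp\big(\tfrac23\operatorname{Re}(t-y)^{3/2}\big)\le C\exp\big(\tfrac23\operatorname{Re}(-y)^{3/2}\big).$$
Integration by parts gives $y^2U_+(y)=\int A_+(t-y)\,T^2\chi(t)\,dt$. With (A1), we get $|FU_+|\le C(1+|y|)^{-3/2}$ in the closed upper half-plane. Cauchy's theorem yields $\int_{\mathbb R}FU_+=0$. The same argument in the lower half-plane yields $\int_{\mathbb R}FU_-=0$. $\square$

For a unit vector $f\in L^2(0,\infty)$, possibly complex and extended by zero, let $Y_f$ have density $|\mathcal Af|^2$. By Lemmas 3 and 4, every $Y\in\mathcal Y$ has the law of some $Y_f$. For $x>0$, Okounkov (2002, Lemma 2.6) gives
$$\int e^{-xy}\mathrm{Ai}(t-y)\mathrm{Ai}(t'-y)\,dy=K_x(t,t'):=\frac1{\sqrt{4\pi x}}\exp\Big(\frac{x^3}{12}-\frac{x(t+t')}2-\frac{(t-t')^2}{4x}\Big).$$
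Let $\hat f_x$ be the unitary Fourier transform of $e^{-xt/2}f$. Then
$$\mathbb Ee^{-xY_f}=\iint K_x(t,t')f(t)\overline{f(t')}\,dt\,dt'=e^{x^3/12}\int e^{-x\omega^2}|\hat f_x(\omega)|^2\,d\omega\le e^{x^3/12}. \tag{A4}$$
For compactly supported $f$ this follows from Fubini's theorem. It extends to all $f$ because the quadratic form is bounded.

Let $\mathcal Q=\{f\in H_0^1(0,\infty):\sqrt t\,f\in L^2\}$ and $Q(f)=\int(|f'|^2+t|f|^2)\,dt$.

**Lemma 5.** *For a unit vector $f\in L^2(0,\infty)$, $\mathbb EY_f<\infty$ if and only if $f\in\mathcal Q$. In that case $\mathbb EY_f=Q(f)\ge\alpha$, with equality exactly when $Y_f$ has density (3). Moreover, there are then unit vectors $f_j\in C_c^\infty(0,\infty)$ with $\mathbb EY_{f_j}\to\mathbb EY_f$ and $J(Y_{f_j})\to J(Y_f)$.*

*Proof.* By (A4),
$$\frac{1-e^{-x^3/12}\,\mathbb Ee^{-xY_f}}x=\int\frac{1-e^{-xt}}x|f|^2\,dt+\int\frac{1-e^{-x\omega^2}}x|\hat f_x|^2\,d\omega .$$
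If $\mathbb EY_f<\infty$, the left side tends to $\mathbb EY_f$ as $x\downarrow0$. Apply Fatou's lemma along a sequence on which $\hat f_x\to\hat f$ a.e. This gives $f\in H^1(\mathbb R)$ and $Q(f)\le\mathbb EY_f$. Since $f$ vanishes on the negative axis, $f\in\mathcal Q$.

Conversely, let $f\in\mathcal Q$, and choose unit vectors $f_j\in C_c^\infty(0,\infty)$ that converge to $f$ in the form norm. Since $y\mathcal Af_j=\mathcal ATf_j$, we have $\mathbb EY_{f_j}=Q(f_j)\to Q(f)$. Also $Y_{f_j}\Rightarrow Y_f$, because $\mathcal A$ is unitary. By (A4) and (UI), $\mathbb EY_f\le Q(f)$. So equality holds, and (UI) gives $J(Y_{f_j})\to J(Y_f)$.

Finally, $Q$ is the form of $T$ on $(0,\infty)$ with a Dirichlet condition at $0$. This operator has compact resolvent, and its eigenvalues are simple and are the negatives of the zeros of $\mathrm{Ai}$. So $Q(f)\ge\alpha$, with equality only for unimodular multiples of the unit vector $f_*(t)=\mathrm{Ai}(t-\alpha)/\mathrm{Ai}'(-\alpha)$. Two integrations by parts give $(y-\alpha)\mathcal Af_*(y)=-\mathrm{Ai}(-y)$, so $|\mathcal Af_*|^2=\nu_*$. $\square$

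**Lemma 6.** *If $Y\in\mathcal Y$ and $J(Y)<\infty$, there are unit vectors $f\in C_c^\infty(0,\infty)$ with $J(Y_f)$ arbitrarily close to $J(Y)$.*

*Proof.* Take $F$ from Lemma 3. For $0<\varepsilon\le1$ define the entire function
$$F_\varepsilon(y)=F(y-\varepsilon)\,\frac{\sin(\varepsilon\sqrt y)}{\varepsilon\sqrt y}.$$
The second factor has modulus at most $\exp(\varepsilon\operatorname{Re}(-y)^{1/2})$. By (A2), the shift lowers the exponent in (A1) by at least $\varepsilon\operatorname{Re}(-y)^{1/2}$. Thus $F_\varepsilon$ satisfies (A1). For $y>0$ we have $|F_\varepsilon(y)|^2\le|F(y-\varepsilon)|^2\min(1,1/(\varepsilon^2y))$. Hence $F_\varepsilon\in\mathcal E$, and the variable $Y_\varepsilon$ with density proportional to $|F_\varepsilon|^2$ has finite mean.

As $\varepsilon\to0$, the functions $|F_\varepsilon(y+\varepsilon)|^2$ converge to $|F(y)|^2$ on $\mathbb R$. They are dominated by $H(y)=|F(y)|^2\exp(2\sqrt{y^-})$. By (A1) and $J(Y)<\infty$, both $H$ and $|\min(y,y')|H(y)H(y')$ are integrable. Dominated convergence gives $J(Y_\varepsilon)\to J(Y)$. Now apply Lemmas 4 and 5 to $Y_\varepsilon$. $\square$

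**Proof of Proposition 2.** Parseval's identity gives $\sum_kp_k=1$, and (4) is the spectral expansion of the form of $-d^2/du^2+u^2$. The mean is finite, so $p\in\Psi_+$. For $z\in\mathbb D$ and $s=s(z)$, Mehler's formula gives
$$p(z)=\frac1{\sqrt{\pi(1-z^2)}}\iint\exp\Big(-\frac{s(u+u')^2}4-\frac{(u-u')^2}{4s}\Big)g(u)\overline{g(u')}\,du\,du'. \tag{A5}$$
Here $g\in L^1$, both $s$ and $1/s$ have positive real part, and $(u+u')^2/4\ge a^2$ on the support of the integrand. Hence $R(z)=\sqrt{1-z^2}\,e^{a^2s(z)}p(z)$ is bounded and analytic in $\mathbb D$.

The mean of $\log|R|$ on $|z|=\rho$ is at most its mean on $|z|=1$. On both circles $\log|1-z^2|$ has mean zero. The function $\operatorname{Re}s$ has mean $1$ on the first and vanishes a.e. on the second. Therefore
$$a^2+\int\log|p(\rho e^{i\lambda})|\,dm\le\int\log|p(e^{i\lambda})|\,dm\le\tfrac12\log\sum_kp_k^2<0.$$
The last inequality holds because no Hermite function vanishes on a half-line, so $p$ is not a point mass. Since $p(\rho)\to1$, the policy $p(\rho z)/p(\rho)$ has $\sigma_S<e^{-a^2}$ for $\rho$ near $1$.

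Its normalized truncations converge to it uniformly and have modulus at most $1$. By Fatou's lemma they also have $\sigma_S<e^{-a^2}$ for large $N$. Their likelihood ratio with respect to $p$ is nonincreasing in $k$, so their delay is stochastically smaller than that of $p$. The last claim now follows from (2). $\square$

**Lemma 7.** *For every unit vector $f\in C_c^\infty(0,\infty)$, there is a constant $C_f$ with $\mathcal G(\ell)\le\ell+Q(f)\ell^{1/3}+C_f$ for all $\ell\ge1$. Also, $V_1(\ell)\le\ell+(J(Y_f)+o(1))\ell^{1/3}$ as $\ell\to\infty$.*

*Proof.* Apply Proposition 2 with $a=\sqrt{2\ell}$ and $g(u)=\sqrt b\,f(b(u-a))$, where $b=\sqrt{2h}$. Note that $a/b=h$. Let $X$ have law $p$ and put $Y^\ell=(X-\ell)/h$. By (4),
$$\mathbb EX=\ell+hQ(f)-\frac12+\frac1{4h}\int t^2|f|^2\,dt .$$
This proves the first claim and shows that $\mathbb EY^\ell\to\mathbb EY_f$.

Fix $x>0$. In (A5), set $z=e^{-x/h}$, $u=a+t/b$ and $u'=a+t'/b$. As $\ell\to\infty$,
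$$b^2(1-z^2)\to4x,\qquad 4sb^2\to4x,\qquad \frac{sa}b\to\frac x2,\qquad \frac s{b^2}\to0,\qquad \frac{x\ell}h-sa^2\to\frac{x^3}{12}.$$
Comparison with (A4) gives $\mathbb Ee^{-xY^\ell}=e^{x\ell/h}p(z)\to\mathbb Ee^{-xY_f}$. These limits and the bounded means make the family $Y^\ell$ tight. Every limit point has the same Laplace transform as $Y_f$ on $(0,\infty)$, so $Y^\ell\Rightarrow Y_f$. By (UI), $J(Y^\ell)\to J(Y_f)$. The second claim follows from (2) and Proposition 2. $\square$

**Proof of Theorem 2.** By Lemma 5, the infimum of $Q$ over unit vectors in $C_c^\infty(0,\infty)$ is $\alpha$. Lemma 7 then gives the upper bound.

Next let $\psi^j\in\Psi_+$ reach level $\ell_j\to\infty$, with $\limsup\mathbb EY_j\le\alpha$ in the notation of Lemma 2. Since $J(Y_j)\le\mathbb EY_j$, the sequence is tight and each limit point $Y$ lies in $\mathcal Y$. Along the corresponding subsequence, Lemmas 3–5 and (UI) give
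$$\alpha\le\mathbb EY\le\liminf\mathbb EY_j\le\alpha .$$
Hence $\mathbb EY_j\to\alpha$, which proves the lower bound. By the equality case of Lemma 5, every limit point has density (3). $\square$

**Proof of Theorem 3.** By (2), $\sigma_I^2=1+\ell+hJ((X-\ell)/h)$. Lemma 2 and (UI) give the lower bound on $V_1$, and Lemmas 6 and 7 give the upper bound. The law (3) belongs to $\mathcal Y$, by Theorem 2 and Lemma 2. It is nondegenerate with mean $\alpha$, so $\beta<\alpha$. Positivity of $\beta$ follows from the lower bound in Theorem 4, which is proved independently below.

For the last claim, write $\mathbb P(Y_f\le y)=\langle f,\mathsf K_yf\rangle$, where $\mathsf K_y$ acts on $L^2(0,\infty)$ with kernel $\int_{-\infty}^y\mathrm{Ai}(t-u)\mathrm{Ai}(t'-u)\,du$. This is a translate of the Airy kernel operator on $(-y,\infty)$. It is trace class with $0\le\mathsf K_y\le I$, and $\det(I-\mathsf K_y)=\mathbb P(W\le-y)$ (Tracy and Widom 1994). Therefore
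$$\mathbb P(Y_f>y)\ge1-\|\mathsf K_y\|\ge\det(I-\mathsf K_y)=\mathbb P(-W\ge y).$$
Thus every $Y\in\mathcal Y$ stochastically dominates $-W$, and $\beta\ge-\mathbb E\max(W,W')$. If $F_W$ is the distribution function of $W$, then $F_W(W)$ is uniform, and so
$$\mathbb E\max(W,W')=\mathbb EW+2\operatorname{Cov}(W,F_W(W))\le\mathbb EW+\sqrt{\operatorname{Var}(W)/3}.\qquad\square$$

**Proof of Corollary 1.** Let $V$ be the frontier of any of the three classes of policies. It is nondecreasing and grows linearly, and the optimal cost in the class is $\inf_\ell\{\kappa\sqrt{V(\ell)}+e^{-2\ell}\}$. The choice $\ell=L+\log L$ costs $\kappa(\sqrt{V(L+\log L)}+L^{-2})$. Any $\ell\le L-\log L$ costs at least $\kappa L^2$. Any other $\ell$ costs at least $\kappa\sqrt{V(L-\log L)}$. Theorems 1 and 3 now give
$$\mathcal C^*=\kappa\sqrt{L+O(\log L)},\qquad \mathcal C_+^*=\kappa\sqrt{L+(\beta+o(1))L^{1/3}} .$$
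For the binomial policy of degree $q$, (2) gives $\sigma_I^2=q/2+O(\sqrt q)$. The binomial frontier is therefore $(1+o(1))\ell/\log2$. $\square$

**Proof of Theorem 4.** *Lower bound.* We use the formula of Richter and Sundberg (1991), to which Theorem 3 of Talwai et al. is closely related. Suppose $G\in\mathbb H^2$ has inner factor $I$ and nontangential limit $1$ at $z=1$. Then
$$\mathcal D(G)=|I'(1)|+\int\frac{|G|^2-1-\log|G|^2}{|1-e^{i\lambda}|^2}\,dm, \tag{A6}$$
where $|I'(1)|\in[0,\infty]$ is the modulus of the angular derivative.

Let $\psi\in\Psi$ reach level $\ell$, with $\|\psi\|_1\le B$. Put
$$\Delta=\sigma_I^2(\psi)-\ell,\qquad v=-\log|\psi|,\qquad E=\{|\lambda|>\pi/2,\ v>0\},\qquad M=\tfrac12\int_Ev\,dm.$$
Let $S$ be the outer function with $\log|S|=-v\mathbf 1_E$ and $S(0)>0$. It is analytic and unimodular on the arc $|\theta|<\pi/2$. Since $v$ is even, on that arc $S(e^{i\theta})=e^{i\Theta(\theta)}$ with
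$$\Theta(\theta)=\int_E\frac{(1+\cot^2\frac\lambda2)\tan\frac\theta2}{1-\cot^2\frac\lambda2\,\tan^2\frac\theta2}\;v(\lambda)\,dm .$$
The Taylor coefficients in $\theta$ of the fraction dominate those of $\tan(\theta/2)=\theta/2+\theta^3/24+\cdots$. Hence
$$\Theta''(\theta)\ge M\theta/2,\qquad 0<\theta<\pi/2. \tag{A7}$$

The function $G=\psi/S$ lies in $\mathbb H^\infty$, has the same inner factor as $\psi$, and satisfies $G(1)=1$. Its modulus is $1$ on $E$ and $|\psi|$ elsewhere. We have $e^{-2v}-1+2v\ge\max(0,2v-1)$. Also, $|1-e^{i\lambda}|^2$ is at most $4$, and is at most $2$ when $|\lambda|\le\pi/2$. So (A6) gives
$$\mathcal D(\psi)-\mathcal D(G)\ge M-\tfrac18,\qquad \mathcal D(G)\ge\int_{|\lambda|\le\pi/2}v\,dm-\tfrac14\ge2\ell-2M-\tfrac14 .$$
It follows that $\Delta\ge\frac34+\frac12\mathcal D(G)$ and $M\ge\ell-\Delta$. If $\Delta\ge\ell/2$, the claim is immediate. So assume $\Delta<\ell/2$, which gives $M\ge\ell/2$.

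Put $\delta=1/(64\pi\Delta)$, so that $2\delta<\pi/2$. By the Cauchy–Schwarz inequality,
$$\int_\delta^{2\delta}|1-G(e^{i\theta})|\,d\theta\le2\delta\sqrt{2\pi\delta\,\mathcal D(G)}\le\delta/2 .$$
Van der Corput's lemma states that $|\int e^{i\phi}|\le8\gamma^{-1/2}$ over any interval on which $|\phi''|\ge\gamma$ (Stein 1993, Chapter VIII). With (A7) it yields
$$\frac\delta2\le\Big|\int_\delta^{2\delta}G(e^{i\theta})\,d\theta\Big|\le\sum_k|\psi_k|\,\Big|\int_\delta^{2\delta}e^{i(k\theta-\Theta(\theta))}\,d\theta\Big|\le\frac{8B}{\sqrt{M\delta/2}} .$$
Thus $M\delta^3\le512B^2$, and so $\Delta\ge c(\ell/B^2)^{1/3}$.

*Upper bound.* For $K\ge1$ let $R(z)=e^{-2\ell s(z)}(1+Ks(z))^{-3}$, so that $|R|\le1$ on $\mathbb D$. The rational factor is of the type used by Talwai et al. Put $\chi(\theta)=e^{-i\lfloor\ell\rfloor\theta}R(e^{i\theta})$ and $\tau=\tan(\theta/2)$. The function $\chi$ is continuous and periodic, and
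$$|\chi|=(1+K^2\tau^2)^{-3/2},\qquad |\chi'|\le\frac{1+\ell\tau^2}{(1+K^2\tau^2)^{3/2}}+\frac{3K}{2(1+K^2\tau^2)} .$$
Since $d\theta\le2\,d\tau$, we get $\|\chi\|_2^2\le C/K$ and $\|\chi'\|_2^2\le C(K+\ell^2K^{-5})$. Carlson's inequality, $\sum_k|\hat\chi_k|\le C\|\chi\|_2+C(\|\chi\|_2\|\chi'\|_2)^{1/2}$, then gives
$$\|R\|_1\le C_0\big(1+\sqrt{\ell/K^3}\big)$$
for an absolute constant $C_0\ge1$.

Let $\psi(z)=R(\rho z)/R(\rho)$, with $\rho<1$ so close to $1$ that $R(\rho)\ge1/2$. This policy is analytic and zero-free on $\overline{\mathbb D}$. Hence it is admissible, $\sigma_S(\psi)=\psi(0)\le e^{-2\ell}$, and $\|\psi\|_1\le2\|R\|_1$.

Put $U(z)=(R(\rho)-R(z))/(\rho-z)$, so that $(1-\psi)/(1-z)=\rho\,U(\rho z)/R(\rho)$. The Poisson formula gives
$$R(\rho)^2\,\mathcal D(\psi)\le\|U\|_{\mathbb H^2}^2=\frac{\int|R|^2P_\rho\,dm-R(\rho)^2}{1-\rho^2}\le\frac{1-R(\rho)^2}{1-\rho^2}.$$
As $\rho\uparrow1$, the right side tends to $R'(1)=\ell+3K/2$.

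If $4C_0\le B\le\sqrt\ell$, choose $K=(16C_0^2\ell/B^2)^{1/3}\ge1$. Then $\|\psi\|_1\le B$, and so $V_B(\ell)\le\ell+1+3K/2$. If $B<4C_0$, Lemma 7 with any fixed $f$ gives $V_B(\ell)\le1+\mathcal G(\ell)\le\ell+C\ell^{1/3}$. Both bounds have the required form. $\square$

## References

Antezana J, Marzo J, Olsen J-F (2015) Zeros of random functions generated with de Branges kernels. arXiv:1504.01769.

Balakrishnan A, Geunes J, Pangburn MS (2004) Coordinating supply chains by controlling upstream variability propagation. *Manufacturing Service Oper. Management* 6(2):163–183.

Bornemann F (2010) On the numerical evaluation of distributions in random matrix theory: A review. *Markov Process. Related Fields* 16:803–866.

Caldentey R, Giloni A, Hurvich C, Talwai P, Zhang Y (2026) Binomial smoothing for inventory and information control in supply chains. arXiv:2606.10342.

Caldentey R, Giloni A, Hurvich C, Zhang Y (2025) Information design and sharing in supply chains. *Math. Oper. Res.*

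Carneiro E, Littmann F (2014) Extremal functions in de Branges and Euclidean spaces. arXiv:1406.5456.

Holt JJ, Vaaler JD (1996) The Beurling–Selberg extremal functions for a ball in Euclidean space. *Duke Math. J.* 83:203–248.

Okounkov A (2002) Generating functions for intersection numbers on moduli spaces of curves. *Internat. Math. Res. Notices* 2002(18):933–957.

Richter S, Sundberg C (1991) A formula for the local Dirichlet integral. *Michigan Math. J.* 38:355–379.

Shen Z, Serkh K (2021) On the evaluation of the eigendecomposition of the Airy integral operator. arXiv:2104.12958.

Stein EM (1993) *Harmonic Analysis* (Princeton University Press).

Szegő G (1975) *Orthogonal Polynomials*, 4th ed. (American Mathematical Society).

Talwai P, Caldentey R, Giloni A, Hurvich C, Simchi-Levi D, Zhang Y (2026) Designing information delays in supply chains. arXiv:2601.00265.

Tracy CA, Widom H (1994) Level-spacing distributions and the Airy kernel. *Comm. Math. Phys.* 159:151–174.

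Wen CX, Hurvich CM, Zhang Y (2026) Replenishment timing and the value of information sharing. arXiv:2612.49223.
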